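# Geodesic Recovery for Longitudinal Random Objects: A Proof by Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic mixed effects model of Bhattacharjee and Müller (2023) rests on a recovery theorem: global Fréchet regression reproduces a geodesic from observations that lie on it. The known argument follows the changing sign of the regression weights. We prove the theorem in full from one identity, in which the signs play no role. The excess of the regression criterion at any point is an average of squared distances in the Euclidean plane, one for each pair of observation times. The identity holds in every metric space and covers interpolation and extrapolation at once. We then derive the root-$n$ rate of the two-step estimator for noise-free data. The rate $\alpha_n^{1/2}$ stated for noise of size $\alpha_n$ is false under the original assumptions, as an example on an interval shows. We prove it under additional conditions, which hold for univariate distributions with the Wasserstein metric whenever the observation times have a bounded density.

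KEY WORDS: Comparison triangles; Fréchet regression; Geodesics; M-estimation; Random effects; Sparse designs.

## 1. Introduction

Longitudinal studies now often record a distribution, a covariance matrix or a direction at each visit. Such responses are naturally viewed as points of a metric space. Their averages are defined by minimizing squared distances (Fréchet, 1948), and the corresponding form of linear regression is global Fréchet regression (GFR; Petersen and Müller, 2019). Some of its weights are usually negative. Problems with signed weights are in general nonconvex and may have several solutions (Tornabene et al., 2025; Gallouët et al., 2026).

Bhattacharjee and Müller (2023), henceforth BM, use GFR to extend the mixed model of Laird and Ware (1982). Each subject follows a random geodesic. A first regression estimates its endpoints, and a second relates them to covariates. Theorem 1 of BM, on which the method is built, says that the first regression is exact in the absence of noise. Their Theorems 2 and 3 give rates for the second regression, without and with noise. We treat all three and keep their numbering. All references to BM are to the arXiv version of July 2023.

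For the recovery theorem, BM refer to an idea of Fan and Müller (2021, Theorem 1), whose proof is the closest earlier work. That proof reduces by symmetry to a target on one side of the mean time. It then locates the zero of the weight function, with separate provisions for constant weights and for a zero outside the domain, and splits the time domain by sign. For two observations, recovery is a familiar consequence of the triangle inequality (see Gallouët et al., 2024, Section 1).

Our observation is that two observations are all one needs to consider. Given scalar responses at times $T_j$, let $\ell_{jl}$ be the line through the $j$th and $l$th data points. By a formula going back to Jacobi (1841; see also Wu, 1986), the least squares line is

$$
\hat\ell(t)=\frac{\sum_{j<l}(T_j-T_l)^2\,\ell_{jl}(t)}{\sum_{j<l}(T_j-T_l)^2}. \tag{1}
$$

The GFR criterion at a point $\mu$ is the least squares fit to the scalars $d^2(\mu,Y_j)$. It is therefore a *convex* combination of two-point criteria. Each of these involves three points of the metric space, and any three points can be drawn in the plane. Both ingredients are classical, but we are not aware of their combination for this purpose.

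Section 2 sets up the model. Section 3 states the recovery theorem at full strength, the noise-free rate, and a corrected theorem for noisy data. Section 4 shows why a correction is needed. Proofs of the results of Section 3 are in the Supplement, and no result of BM is used.

## 2. Preliminaries and Model

### 2.1 Preliminaries on geodesics

A geodesic of speed $L\ge0$ in a metric space $(\mathcal M,d)$ is a map $\gamma$ on an interval with $d(\gamma(u),\gamma(v))=L|u-v|$. The space is geodesic if any two points are joined by such a map. A *continuation* of $\gamma|_{[a,b]}$ is a geodesic on an interval containing $[a,b]$ that agrees with $\gamma$ on $[a,b]$. We call $\gamma$ *uniquely extendable* if, for all $a<b$, every such continuation agrees with $\gamma$ wherever both are defined.

Fix $\mu\in\mathcal M$ and $u\ne v$. By the triangle inequality there is a point $P\in\mathbb R^2$ at distance $d(\mu,\gamma(u))$ from $(Lu,0)$ and at distance $d(\mu,\gamma(v))$ from $(Lv,0)$. This is the usual comparison triangle (Burago et al., 2001). Define

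$$
\rho_{u,v}(\mu,t)=\|P-(Lt,0)\|, \tag{2}
$$

which does not depend on the choice of $P$, and put $\rho_{u,u}=0$.

BM take $\mathcal M$ to be compact and also ask that all its geodesics extend. Read literally, this leaves only the one-point space, because a geodesic that realizes a positive diameter cannot be prolonged. We do not exploit this. Theorem 1 uses neither requirement. For the rate results, $\mathcal M$ is compact with diameter $D$.

### 2.2 Noisy observations

Subject $i$ has a covariate $Z_i\in\mathbb R^p$ and a geodesic $\gamma_i:[0,1]\to\mathcal M$ with endpoints $\nu_{ik}=\gamma_i(k)$, $k=0,1$. At times $T_{ij}\in[0,1]$ one observes

$$
Y_{ij}=\mathcal P_{ij}(\gamma_i(T_{ij})),\qquad j=1,\dots,n_i,\quad i=1,\dots,n. \tag{3}
$$

The integers $n_i\ge2$ are arbitrary. The perturbations $\mathcal P_{ij}$ are random maps such that $\mathcal P_{ij}(x)$ has Fréchet mean $x$ for every $x$, and their law may depend on $n$. The sampling assumptions are as follows.

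**(A1)** The pairs $(Z_i,\gamma_i)$, the times $T_{ij}$ and the maps $\mathcal P_{ij}$ form three independent i.i.d. families.

**(A2)** $\mathbb E[d^2(Y_{ij},\gamma_i(T_{ij}))\mid\gamma_i]=O(\alpha_n^2)$ uniformly in $\gamma_i$, where $\alpha_n\to0$ and $n\alpha_n^2\to\infty$.

### 2.3 Covariate effects

Fix $z\in\mathbb R^p$ and let $s_i=1+(Z_i-\mathbb EZ)^\top\Sigma_Z^{-1}(z-\mathbb EZ)$, where $\Sigma_Z=\operatorname{var}(Z)$. The target is $\zeta_\oplus(z)=(\zeta_0,\zeta_1)$, with

$$
\zeta_k=\operatorname*{argmin}_{\mu\in\mathcal M}M^{(k)}(\mu),\qquad M^{(k)}(\mu)=\mathbb E[s_i\,d^2(\mu,\nu_{ik})]. \tag{4}
$$

Pairs are compared in the $\ell_2$ product metric $d_{\mathcal M}$. We assume $\mathbb E\|Z\|^4<\infty$. BM do not state this condition, but root-$n$ estimation of $\Sigma_Z$ requires it.

## 3. Estimation and theory

Let $T$ be a bounded random time with variance $\sigma^2>0$, and let $T'$ be an independent copy. For responses on a geodesic $\gamma$, GFR at time $t$ minimizes

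$$
H(\mu,t)=\mathbb E[w(T,t)\,d^2(\mu,\gamma(T))],\qquad w(T,t)=1+\frac{(T-\mathbb ET)(t-\mathbb ET)}{\sigma^2}. \tag{5}
$$

The law of $T$ is otherwise arbitrary. The empirical law of a subject's observation times gives the sample criterion.

**Theorem 1.** *Let $\gamma$ be a geodesic in a metric space, defined on a compact interval $I$. Let $[a,b]\subset I$ be the smallest closed interval that carries the law of $T$, and let $t\in I$.*

*(i) The point $\gamma(t)$ minimizes $H(\cdot,t)$. More precisely, for every $\mu\in\mathcal M$,*

$$
H(\mu,t)-H(\gamma(t),t)=\frac{\mathbb E\big[(T-T')^2\,\rho^2_{T,T'}(\mu,t)\big]}{\mathbb E\big[(T-T')^2\big]}. \tag{6}
$$

*(ii) Suppose that $\mathcal M$ is geodesic and that $\gamma$ is the only geodesic joining its endpoints. Then the minimizers are exactly the values at $t$ of the continuations of $\gamma|_{[a,b]}$. Thus $\gamma(t)$ is the only minimizer for $t\in[a,b]$, and for all $t\in I$ if $\gamma$ is uniquely extendable.*

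This contains both assertions of Theorem 1 of BM: take $I=[0,1]$, or take $I$ to be the domain of the extended geodesic. BM also allow $Y_{ij}=\gamma(u_{ij})$ with $T_{ij}=c_1u_{ij}+c_0$. The weights are invariant under affine changes of time, so the fit at $c_1u+c_0$ is then $\gamma(u)$.

When the fit is a single point, as the notation of BM presupposes, part (i) is already the whole theorem. Part (ii) says exactly when this is so.

We turn to the two-step estimator. Let $w_{ij}(t)$ be the weights (5) for the empirical law of $T_{i1},\dots,T_{in_i}$, whose variance $\hat\sigma_i^2$ is assumed positive. Let $s_{in}$ be $s_i$ with the sample mean and covariance in place of $\mathbb EZ$ and $\Sigma_Z$. For $k=0,1$, choose measurable minimizers

$$
\hat m_{ik}\in\operatorname*{argmin}_{\mu\in\mathcal M}\frac1{n_i}\sum_{j=1}^{n_i}w_{ij}(k)\,d^2(\mu,Y_{ij}),\qquad
\hat\zeta_k\in\operatorname*{argmin}_{\mu\in\mathcal M}\frac1n\sum_{i=1}^ns_{in}\,d^2(\mu,\hat m_{ik}), \tag{7}
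$$

and put $\hat\zeta_\oplus(z)=(\hat\zeta_0,\hat\zeta_1)$. The standard conditions (R0)–(R2) for the second step are listed in the Appendix.

**Theorem 2.** *Suppose that there is no noise and that the first-step minimizers are unique, as they are in the uniquely extendable case of Theorem 1(ii). Under (A1) and (R0)–(R2),*

$$
d_{\mathcal M}(\hat\zeta_\oplus(z),\zeta_\oplus(z))=O_P(n^{-1/2}).
$$

For noisy data BM impose two further conditions. Both concern the *population* law of $T$ and are required for every realization $\gamma$ and every $t\in[0,1]$.

**(K1)** The function $H(\cdot,t)$, and its analogue with $\mathcal P(\gamma(T))$ in place of $\gamma(T)$, have unique and well separated minimizers.

**(K2)** $H(\mu,t)-H(\gamma(t),t)\ge C_1d^{\beta}(\mu,\gamma(t))$ for all $\mu$, with constants $C_1>0$ and $\beta>1$.

Their Theorem 3 asserts the rate $O_P(\alpha_n^{1/2})$ under (A1), (A2), (K1), (K2), (R0) and (R2). **That statement is false, even if (R1) is added**; see Proposition 1. The estimator uses each subject's own design, which for bounded $n_i$ need not resemble the population design. We use the following conditions instead of (K1) and (K2).

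**(A3)** $\mathbb E|T_{11}-T_{12}|^{-2/3}<\infty$.

**(K3)** There are $C_1>0$ and $\beta\in(1,3]$ such that $\rho^2_{u,v}(\mu,k)\ge C_1d^\beta(\mu,\gamma(k))$ for every realization $\gamma$, all $\mu$, all $u\ne v$ in $[0,1]$, and $k=0,1$.

**(K4)** There is $K<\infty$ such that, for all $x,y,\mu,\nu\in\mathcal M$,

$$
|d^2(\mu,x)-d^2(\nu,x)-d^2(\mu,y)+d^2(\nu,y)|\le K\,d(\mu,\nu)\,d(x,y).
$$

Assumption (A3) holds whenever the times have a bounded density. By (6), the inequality in (K3) is equivalent to (K2) at the two endpoints, with the same constants for all designs. Assumption (K4) is a quadruple inequality, a tool developed for Fréchet means by Schötz (2019).

**Theorem 3.** *Under (A1)–(A3), (K3), (K4) and (R0)–(R2), for arbitrary $n_i\ge2$,*

$$
d_{\mathcal M}(\hat\zeta_\oplus(z),\zeta_\oplus(z))=O_P(\alpha_n^{1/2}).
$$

The geometric conditions can be checked in common spaces.

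**Corollary 1.** *If $\mathcal M$ is isometric to a compact convex subset of a Hilbert space, the conclusion of Theorem 3 holds under (A1)–(A3) alone. If $\mathcal M$ is a closed cap of radius less than $\pi/2$ in a finite-dimensional unit sphere, it holds under (A1)–(A3) and (R0)–(R2).*

Through quantile functions, the first case includes the Wasserstein space of all distributions on a compact interval. It also includes correlation matrices with the Frobenius metric.

## 4. Counterexamples

### 4.1 Clustered observation times

Let $\mathcal M=[-1,2]$, $\gamma_i(t)=t$ and $n_i=2$. Let $Z_i$ be uniform on $[-1,1]$ and take $z=0$. For some $\theta\in(0,1/4)$, let $\mathbb P(T\le h)=h^\theta$ on $[0,1]$. Take any $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $n\alpha_n^2\to\infty$, and set

$$
\mathcal P_{ij}(x)=x+\alpha_n\xi_{ij}\mathbf 1_{[0,1]}(x),
$$

where the $\xi_{ij}$ are fair random signs. All these variables are independent.

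**Proposition 1.** *This model satisfies (A1), (A2), (K1), (K2) and (R0)–(R2), and all its minimizers are unique. Nevertheless,*

$$
\mathbb P\big\{d_{\mathcal M}(\hat\zeta_\oplus(0),\zeta_\oplus(0))\ge\alpha_n^{2\theta}/6\big\}\to1.
$$

*In particular, the error is not $O_P(\alpha_n^{1/2})$.*

*Proof.* Assumptions (A1) and (A2) are immediate. GFR weights average to one, so every criterion has the form $(\mu-x)^2+\text{const}$. Here $x=t$ for both criteria in (K1), and $x=k$ for $M^{(k)}$. This gives uniqueness, (K1), (K2), (R0) and (R2). The covering numbers in (R1) are at most $1+1/\varepsilon$.

Drop the subject index. The line through the two observations takes the value $1+X$ at $t=1$, where

$$
X=\alpha_n\frac{(1-T_1)\xi_2-(1-T_2)\xi_1}{T_2-T_1}.
$$

The estimated endpoint is therefore $1+\psi(X)$, with $\psi(x)=\max\{-2,\min(x,1)\}$. The variable $X$ is symmetric, and $\psi(x)+\psi(-x)\le-\mathbf 1\{|x|\ge2\}$. Moreover, $|X|\ge2$ whenever $\xi_1\ne\xi_2$ and $T_1,T_2\le\alpha_n/2$. Hence

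$$
\mathbb E\psi(X)\le-\tfrac12\,\mathbb P(|X|\ge2)\le-\tfrac14(\alpha_n/2)^{2\theta}\le-\alpha_n^{2\theta}/(4\sqrt2).
$$

Now $\hat\zeta_1$ is the projection of $n^{-1}\sum_is_{in}\hat m_{i1}$ onto $[-1,2]$. Given the covariates, this average has mean $1+\mathbb E\psi(X)$ and variance $O_P(n^{-1})$. The claim follows because $\zeta_1=1$, $n^{-1/2}=o(\alpha_n^{2\theta})$ and $4\sqrt2<6$. ∎

In this example $\mathbb E|T-T'|^{-q}<\infty$ for $0<q<2\theta$. So the exponent $2/3$ in (A3) cannot be replaced by any number below $1/2$.

Keeping the extendability assumption of BM in place of compactness does not help. For $\mathcal M=\mathbb R$ the error at $k=1$ is $n^{-1}\sum_is_{in}X_i$, and $\min_is_{in}\ge1/2$ with probability tending to one. As above, $n\,\mathbb P(|X|\ge2n)\ge\frac n2(\alpha_n/2n)^{2\theta}\to\infty$. Lévy's inequality states that $\mathbb P(|\sum U_i|\ge x)\ge\frac12\mathbb P(\max|U_i|\ge x)$ for independent symmetric $U_i$. Applied given the covariates, it shows that the error is at least $1$ in absolute value with probability at least $1/2-o(1)$.

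### 4.2 Branching geodesics

Glue three unit segments $A,B,C$ at a common end, and let every subject travel from the midpoint of $A$ to the midpoint of $B$. Take uniform times, $n_i=2$ and no noise. With probability $1/4$ both times are below $1/2$. By Theorem 1(ii), the midpoints of $B$ and $C$ then both minimize the sample criterion at $t=1$. Thus uniqueness of geodesics between given points does not make the fit unique.

Yet the population condition (K2) holds. On $A\cup B$ the excess of $H$ equals $d^2(\mu,\gamma(t))$. For $\mu\in C$ at distance $r$ from the center, and $t=1/2+h$ with $0\le h\le1/2$, it equals

$$
(r-h)^2+4r\,\mathbb E[w(T,t)(T-\tfrac12)_+]\ge(r-h)^2+r/2\ge(r+h)^2/4 .
$$

The case $t<1/2$ is symmetric. If ties are resolved toward $C$, then $\hat\zeta_1$ converges to a point at distance $1/4$ from $\zeta_1$. Population growth therefore cannot take the place of (K3).

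## 5. Concluding remarks

Identity (6) reduces geodesic recovery to the fact that squares are nonnegative. Because it is an equality, it also identifies all minimizers, and it transfers growth bounds from pairs of times to arbitrary designs. The latter is what the noisy, sparse case needs.

Theorem 3 has stronger hypotheses than the statement in BM, and Proposition 1 shows that some strengthening is unavoidable. We have not shown that (K4), (R1) or the bound $\beta\le3$ is necessary, nor determined the best exponent in (A3).

## A. Technical assumptions for the second step

The following are required for $k=0,1$. Here $B_\delta$ is the ball of radius $\delta$ about $\zeta_k$, and $N(\varepsilon,B_\delta)$ is its covering number by balls of radius $\varepsilon$.

**(R0)** The minimizer $\zeta_k$ exists, and $\inf_{d(\mu,\zeta_k)>\varepsilon}M^{(k)}(\mu)>M^{(k)}(\zeta_k)$ for all $\varepsilon>0$.

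**(R1)** $J(\delta)=\int_0^1\sqrt{1+\log N(\delta\varepsilon,B_\delta)}\,d\varepsilon=O(1)$ as $\delta\to0$.

**(R2)** For some $C_2>0$, $M^{(k)}(\mu)-M^{(k)}(\zeta_k)\ge C_2d^2(\mu,\zeta_k)$ on a neighborhood of $\zeta_k$.

BM adopt these conditions from Petersen and Müller (2019). Their display of (R1) is incomplete, so we give it in its original form. They also include uniqueness of the second-step sample minimizers in (R0), which we do not need.

## Supplementary Materials

### S.1. Proof of Theorem 1

(i) Put $g(u)=d^2(\mu,\gamma(u))-L^2(u-t)^2$, so that the left side of (6) is $\mathbb E[w(T,t)g(T)]$. For $u\ne v$ and $P$ as in (2), the function

$$
x\mapsto\|P-(Lx,0)\|^2-L^2(x-t)^2
$$

is affine. Its values at $u$, $v$ and $t$ are $g(u)$, $g(v)$ and $\rho^2_{u,v}(\mu,t)$. Hence

$$
(u-v)^2\rho^2_{u,v}(\mu,t)=(v-u)(v-t)\,g(u)+(u-v)(u-t)\,g(v), \tag{S1}
$$

which also holds for $u=v$. Set $(u,v)=(T,T')$ and take expectations. Since $\mathbb E[(T'-T)(T'-t)\mid T]=\sigma^2w(T,t)$, each term on the right has mean $\sigma^2\,\mathbb E[w(T,t)g(T)]$. Dividing by $2\sigma^2=\mathbb E[(T-T')^2]$ gives (6).

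(ii) Let $\mu$ be a minimizer. By (6), almost surely on $\{T\ne T'\}$ we have $P=(Lt,0)$, and so $g(T)=0$. As $T'$ is not constant, $g(T)=0$ almost surely, and $g(a)=g(b)=0$ by continuity.

Thus $\gamma(a),\gamma(b),\mu$ have the same mutual distances as the numbers $La,Lb,Lt$. Joining them in the order of their times gives a geodesic $\tilde\gamma$ that takes these three values at $a,b,t$. It agrees with $\gamma$ on $[a,b]$, since otherwise splicing that piece into $\gamma$ would give a second geodesic between the endpoints of $\gamma$.

Conversely, any continuation defines the same criterion $H$, so its value at $t$ is a minimizer by (i). ∎

### S.2. The second step and proof of Theorem 2

The next lemma is the standard peeling argument, as in Petersen and Müller (2019), with one extra term for estimated responses.

**Lemma 1.** *Assume (A1) and (R0)–(R2), fix $k$, and let $\Delta_n=n^{-1}\sum_i|s_{in}|\,d(\hat m_{ik},\nu_{ik})$. Suppose either that $\Delta_n=0$, or that (K4) holds and $\Delta_n=o_P(1)$. Then $d(\hat\zeta_k,\zeta_k)=O_P(n^{-1/2}+\Delta_n)$.*

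We use one published tool (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $\mathbb P$. Let $f_\mu$ be measurable functions with $f_{\zeta_k}=0$ and $|f_\mu-f_{\mu'}|\le F\,d(\mu,\mu')$. Then, for a universal constant $C$,

$$
\mathbb E\sup_{\mu\in B_\delta}|(\mathbb P_n-\mathbb P)f_\mu|\le Cn^{-1/2}\|F\|_{L^2}\,\delta J(\delta). \tag{S2}
$$

*Proof of Lemma 1.* Drop the index $k$ and write $R=d(\hat\zeta,\zeta)$. Put

$$
h_\mu(y)=d^2(\mu,y)-d^2(\zeta,y),\qquad V_n(\mu)=\frac1n\sum_is_ih_\mu(\nu_i)-\{M(\mu)-M(\zeta)\}.
$$

Then $|h_\mu-h_{\mu'}|\le2D\,d(\mu,\mu')$. By (R0), (R2) and $D<\infty$, there is $c>0$ with $M(\mu)-M(\zeta)\ge c\,d^2(\mu,\zeta)$ on all of $\mathcal M$.

By definition, $\sum_is_{in}h_{\hat\zeta}(\hat m_i)\le0$. In this inequality replace $\hat m_i$ by $\nu_i$, using (K4) unless $\Delta_n=0$, and then replace $s_{in}$ by $s_i$. This gives

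$$
cR^2\le|V_n(\hat\zeta)|+A_nR,\qquad A_n=K\Delta_n+\frac{2D}n\sum_i|s_{in}-s_i|. \tag{S3}
$$

Both weights are affine in $Z_i$, and their coefficients differ by $O_P(n^{-1/2})$ by the central limit theorem. So $A_n=K\Delta_n+O_P(n^{-1/2})$. The law of large numbers on finite nets of $\mathcal M$, together with the Lipschitz bound, gives $\sup_\mu|V_n(\mu)|=o_P(1)$. Hence $R=o_P(1)$.

Let $\epsilon=n^{-1/2}$. By (R1) and (S2) with $F=2D|s_i|$, there are $C',\delta_0>0$ such that $\mathbb E\sup_{B_\delta}|V_n|\le C'\epsilon\delta$ for $\delta\le2\delta_0$. Define

$$
W_n=\sup_{\epsilon\le d(\mu,\zeta)\le\delta_0}\frac{|V_n(\mu)|}{\epsilon^{1/2}d^{3/2}(\mu,\zeta)}.
$$

Summing over the shells $2^l\epsilon\le d(\mu,\zeta)<2^{l+1}\epsilon$ gives $\mathbb EW_n\le2C'\sum_{l\ge0}2^{-l/2}$, so $W_n=O_P(1)$. On the event $\epsilon\le R\le\delta_0$, (S3) yields $cR\le W_n(\epsilon R)^{1/2}+A_n$, and therefore $R\le4W_n^2\epsilon/c^2+2A_n/c$. Since $\mathbb P(R>\delta_0)\to0$, the lemma follows. ∎

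*Proof of Theorem 2.* Theorem 1 for the empirical law of each subject's times gives $\hat m_{ik}=\nu_{ik}$. Apply Lemma 1 with $\Delta_n=0$ for $k=0,1$. ∎

### S.3. Proof of Theorem 3

Fix $k$, and put

$$
r_i=d(\hat m_{ik},\nu_{ik}),\qquad e_i^2=\frac1{n_i}\sum_jd^2(Y_{ij},\gamma_i(T_{ij})).
$$

Let $G_i$ be the first criterion in (7), and $H_i$ its noise-free version. We use in turn (6) with (K3), the minimizing property of $\hat m_{ik}$, and (K4) with the Cauchy–Schwarz inequality:

$$
C_1r_i^\beta\le H_i(\hat m_{ik})-H_i(\nu_{ik})\le(H_i-G_i)(\hat m_{ik})-(H_i-G_i)(\nu_{ik})\le Kr_i\,e_i/\hat\sigma_i. \tag{S4}
$$

The last step uses $n_i^{-1}\sum_jw_{ij}^2(k)=\hat\sigma_i^{-2}n_i^{-1}\sum_j(T_{ij}-k)^2\le\hat\sigma_i^{-2}$. Since $\beta\le3$ and $r_i\le D$, it follows that $r_i\le C(e_i/\hat\sigma_i)^{1/2}$ for a constant $C$.

Next, $\hat\sigma_i^2$ is $(n_i-1)/(2n_i)\ge1/4$ times the average of $(T_{ij}-T_{il})^2$ over $j\ne l$. Convexity of $x\mapsto x^{-1/3}$ and (A3) give

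$$
\mathbb E\,\hat\sigma_i^{-2/3}\le4^{1/3}\,\mathbb E|T_{11}-T_{12}|^{-2/3}<\infty.
$$

By Hölder's inequality, (A1) and (A2), uniformly in $i$ and in $(Z_i,\gamma_i)$,

$$
\mathbb E[r_i\mid Z_i,\gamma_i]\le C\,\big(\mathbb E[e_i^2\mid\gamma_i]\big)^{1/4}\big(\mathbb E\,\hat\sigma_i^{-2/3}\big)^{3/4}=O(\alpha_n^{1/2}).
$$

Finally, $\Delta_n\le O_P(1)\,n^{-1}\sum_i(1+\|Z_i\|)\,r_i$, which is $O_P(\alpha_n^{1/2})$ by Markov's inequality. As $n^{-1/2}=o(\alpha_n^{1/2})$, Lemma 1 for $k=0,1$ completes the proof. ∎

### S.4. Proof of Corollary 1

In a Hilbert space, $\mu$ and $\gamma$ lie in a common plane. So $\rho_{u,v}(\mu,t)=d(\mu,\gamma(t))$, and (K3) holds with $\beta=2$. The left side of (K4) is $2|\langle\mu-\nu,x-y\rangle|$, so (K4) holds with $K=2$. Since $M^{(k)}(\mu)=\|\mu-\mathbb E[s_i\nu_{ik}]\|^2+\text{const}$, projection onto the convex set $\mathcal M$ gives (R0) and (R2).

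Condition (R1) was used only to bound $V_n$ in (S3). Here $h_\mu(y)=\langle\mu-\zeta,\mu+\zeta-2y\rangle$. Chebyshev's inequality for the sample means of $s_i$ and $s_i\nu_{ik}$ gives $|V_n(\mu)|\le d(\mu,\zeta)\,O_P(n^{-1/2})$, uniformly in $\mu$. The conclusion of Lemma 1 then follows directly from (S3).

The spherical cap is geodesically convex and nonnegatively curved, so $u\mapsto d^2(\mu,\gamma(u))-L^2u^2$ is concave (Burago et al., 2001). The function $g$ of Section S.1, with $t=k$, is therefore concave. By (S1), $\rho^2_{u,v}(\mu,k)$ is the value at $k$ of the secant of $g$ through $u$ and $v$. As $k$ is not strictly between $u$ and $v$, this value is at least $g(k)=d^2(\mu,\gamma(k))$. This proves (K3) with $C_1=1$ and $\beta=2$, in any nonnegatively curved space. Related growth bounds appear in Ahidar-Coutrix et al. (2020) and, for two measures, in Gallouët et al. (2024).

The cap contains no antipodal points, so $d^2$ is smooth near the compact set $\mathcal M\times\mathcal M$. Integrating its bounded mixed second derivative along the geodesics from $\nu$ to $\mu$ and from $y$ to $x$ gives (K4). Theorem 3 now applies. ∎
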